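# On-Policy Path Consistency Learning in Tabular MDPs: An Exponential Separation between Tsallis and Shannon Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse path consistency learning (PCL), which uses a Tsallis entropy, was observed to outperform soft PCL, which uses the Shannon entropy, when the number of actions $K$ is large. We prove a separation between them. We consider tabular, on-policy PCL in which every state can start a rollout, the Lagrange multipliers take their KKT values, and the rollouts are long enough to make the critic's error negligible.

We first show that the expected update of sparse PCL is exactly a multiplicative weights update. It finds an $\varepsilon$-optimal policy in any finite MDP in $O(\log K)$ updates, with a constant that depends on $\varepsilon$, the discount factor and the start distribution. In contrast, for every constant temperature and step size, soft PCL needs $\exp(\Omega(\min\{K,\varepsilon^{-1}\log K\}))$ expected updates to become and remain $\varepsilon$-optimal on some MDP with at most three states. This lower bound also holds for entropy-regularized softmax policy gradient. On two-step MDPs, a polynomial versus exponential gap persists with sampled updates, for small step sizes and temperatures. Finally, we prove that the Tsallis entropy of index two is the only smooth, separable, sparse entropy for which on-policy PCL succeeds from every initial policy of full support.

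## 1. Introduction

In entropy-regularized reinforcement learning (RL), the optimal policy and value function satisfy an identity along sub-trajectories. Path consistency learning (PCL) takes gradient steps on the squared violation of this identity. Nachum et al. (2017) introduced it for the Shannon entropy, whose optimal policy is a softmax (*soft PCL*). Building on Lee et al. (2018), Nachum, Chow and Ghavamzadeh (2018) extended it to the Tsallis entropy of index two, whose optimal policy is a sparsemax (Martins & Astudillo, 2016). In their experiments, this *sparse PCL* overtakes soft PCL as the number of actions $K$ grows. They attribute this to the bias of the regularized optimum, which at temperature $\alpha$ scales as $\alpha\log K$ in the soft case and as $\alpha$ in the sparse case. That difference disappears, however, if the soft temperature is divided by $\log K$. Their work leaves three questions: **1)** does sparse PCL find a near-optimal policy, **2)** does it keep an advantage when soft PCL is tuned, and **3)** would another Tsallis index serve equally well?

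The closest results concern policy gradient methods. Softmax policy gradient converges globally (Agarwal et al., 2021; Mei et al., 2020a), but it is slow to leave a sub-optimal corner of the simplex (Mei et al., 2020b; Mei & Osband, 2026). Li et al. (2023) proved an exponential lower bound from the uniform policy. It applies to the unregularized method with small step sizes, and it uses many states and a long horizon. With entropy regularization, Labbi et al. (2026) give an exponential upper bound and note that no polynomial one is known. They obtain polynomial bounds for Tsallis indices below one, but their assumptions exclude sparse policies. Rates that are logarithmic in $K$ are known for natural policy gradient (Kakade, 2001; Agarwal et al., 2021), which preconditions the gradient with the Fisher matrix. We know of no global convergence guarantee for sparse PCL.

In this paper, we answer the three questions for tabular, on-policy PCL with exploring starts, tied multipliers and long rollouts, as defined in Section 4. We first show that soft PCL can need a number of updates exponential in $\min\{K,\varepsilon^{-1}\log K\}$ on a three-state MDP, whatever its constant temperature and step size. This also rules out a polynomial bound for entropy-regularized softmax policy gradient with constant hyper-parameters. We then show that the plain gradient step of sparse PCL is, to first order, a natural policy gradient step with a state-dependent step size, and we prove that $O(\log K)$ such steps suffice. The rate does not improve on natural policy gradient, but sparse PCL attains this dependence on $K$ without any preconditioning over actions. Finally, we show that every other smooth, separable, sparse entropy can make on-policy PCL discard the best action permanently.

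## 2. Markov Decision Processes (MDPs)

A finite MDP has states $\mathcal X$, actions $\mathcal A=\{1,\dots,K\}$, rewards $r(x,a)\in[0,1]$, transition probabilities $P(\cdot|x,a)$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The value and action-value functions of a policy $\mu$ are $V^\mu$ and $Q^\mu$, and the optimal value function is $V^*$. A policy is *$\varepsilon$-optimal* if $V^\mu\ge V^*-\varepsilon$ at every state. Performance always refers to this unregularized criterion.

An MDP has *depth* $L$ if every trajectory, from every state, reaches one absorbing zero-reward state $\bot$ within $L$ steps. A *bandit* is an MDP of depth one with a single state besides $\bot$.

## 3. Entropy Regularized MDPs

Let $\Omega(p)=\sum_a\varphi(p_a)$ be a negative entropy, with $\varphi$ strictly convex. The regularized value function $V^\mu_\alpha$ uses the rewards $r(x,a)-\alpha\Omega(\mu(\cdot|x))$, and $Q^\mu_\alpha=r+\gamma PV^\mu_\alpha$. For logits $z\in\mathbb R^K$, define

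$$\Omega^*(z)=\max_{p\in\Delta_{\mathcal A}}\ \langle p,z\rangle-\Omega(p),\qquad \mu_z=\nabla\Omega^*(z),\qquad A_z(a)=z_a-\Omega^*(z).$$

The distribution $\mu_z$ attains the maximum, so $\sum_a\mu_z(a)A_z(a)=\Omega(\mu_z)$. With one logit vector $z(x)$ per state, the consistency equation is

$$V(x)=r(x,a)-\alpha A_{z(x)}(a)+\gamma\sum_{x'}P(x'|x,a)V(x').\tag{1}$$

This is the regularized Bellman optimality equation written action by action (see Geist et al., 2019; Brekelmans et al., 2022).

### 3.1 Shannon Entropy

For $\varphi(p)=p\log p$, the policy $\mu_z$ is the softmax of $z$ and $A_z=\log\mu_z$. Then (1) is the soft consistency equation of Nachum et al. (2017).

### 3.2 Tsallis Entropy

For $\varphi(p)=(p^2-p)/2$, the policy is the Euclidean projection of $z$ onto the simplex. That is, $\mu_z(a)=(z_a-\tau)^+$, where the threshold $\tau$ makes the probabilities sum to one. In this case

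$$-\alpha A_z(a)=\frac\alpha2-\alpha\mu_z(a)+\lambda(a)-\Lambda,\qquad \lambda(a)=\alpha(\tau-z_a)^+,\qquad \Lambda=-\frac\alpha2\|\mu_z\|_2^2 .$$

Thus (1) is the sparse consistency equation of Nachum et al. (2018), with both multipliers tied to their KKT values. Those authors learn $\Lambda\in[-\alpha/2,0]$ as a separate output. Our results concern the tied version.

## 4. On-Policy Path Consistency Learning

The consistency error of a sub-trajectory $\xi=(x_0,a_0,\dots,x_d)$ is

$$J(\xi)=-V(x_0)+\gamma^dV(x_d)+\sum_{j<d}\gamma^j\big(r(x_j,a_j)-\alpha A_{z(x_j)}(a_j)\big).$$

The negative gradient of $J^2/2$ with respect to $z(x,a)$ is $\alpha G(\xi)(x,a)$, where

$$G(\xi)(x,a)=J(\xi)\sum_{j<d}\gamma^j\,\mathbb 1\{x_j=x\}\big(\mathbb 1\{a_j=a\}-\mu(a|x)\big).$$

At iteration $t$, we draw $N$ independent sub-trajectories from the current policy $\mu_t$. They start from a distribution $\rho$ with $\rho_{\min}=\min_x\rho(x)>0$. With $\widehat G_t$ the average of $G$ over this batch, the update is

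$$z_{t+1}=z_t+\eta\,\widehat G_t,\tag{2}$$

where the factor $\alpha$ has been absorbed into the step size $\eta$. We speak of *expected updates* when $\widehat G_t$ is replaced by its expectation. Unless stated otherwise, $z_0=0$, so the initial policy is uniform.

The critic $V_t$ may be any function of the past. In particular, it may be trained simultaneously on the same loss, at any learning rate. For sampled updates we assume $\|V_t\|_\infty\le2H$, which clipping ensures.

**Lemma 1.** *Let $w(x)=\sum_{j<d}\gamma^{2j}\Pr(x_j=x)\in[\rho_{\min},H]$. Then*

$$\mathbb E\,G(x,a)=w(x)\,\mu(a|x)\big(g(x,a)-\bar g(x)\big),\qquad g=Q^\mu_\alpha-\alpha z+b,\tag{3}$$

*where $\bar g(x)=\sum_a\mu(a|x)g(x,a)$ and $\|b\|_\infty\le\gamma^dH\|V-V^\mu_\alpha\|_\infty/\rho_{\min}$. If the MDP has depth at most $d$, one can take $b=0$.*

*Proof.* Condition on the history up to $x_j=x$ and on $a_j=a$. Later actions are on-policy, so each later $A_z$ averages to $\Omega(\mu)$. Up to terms that do not depend on $a$, the conditional mean of $J$ is therefore

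$$\gamma^j\big(Q^\mu_\alpha(x,a)-\alpha z(x,a)\big)+\gamma^d\,\mathbb E\big[(V-V^\mu_\alpha)(x_d)\mid x_j=x,\ a_j=a\big].$$

The omitted terms cancel, because $\mathbb 1\{a_j=a\}-\mu(a|x)$ has conditional mean zero. Multiplying by $\gamma^j\Pr(x_j=x)$ and summing over $j$ gives (3). If the depth is at most $d$, then $x_d=\bot$, and the second term does not depend on $a$ either. ∎

The logits thus move in the same way for every entropy: the change of each logit is proportional to the probability of its action. The entropies differ in how this change reaches the policy.

## 5. Path Consistency Learning in Soft MDPs

Let $\mathcal M_K$ be the following deterministic MDP of depth two, with states $x,y,\bot$ and $\gamma=1/2$.

- At $x$, action 1 has reward $1/4$, and action 2 leads to $y$.
- At $y$, action 1 has reward $1$.
- All other rewards are zero, and all other transitions lead to $\bot$.

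The start distribution has $\rho(x)=1/2$ and $\rho(y)=10^{-5}$. Since $V^*(x)=1/2$, any policy with $\mu(2|x)\le1/2$ loses at least $1/8$ at $x$.

We also use the bandit $\mathcal B_{K,\varepsilon}$, in which action 1 has reward $4\varepsilon$, the other actions have reward zero, and $\rho$ is uniform. The theorems of this section are proved in Appendix A. We have not optimized any constants.

**Theorem 1.** *Let $K$ exceed a sufficiently large absolute constant. Run soft PCL with expected updates, any $d\ge2$, any critic and any step size $\eta>0$.*

*(a) If $\alpha\le1/(80\log K)$, then on $\mathcal M_K$ every iterate with $t\le\exp(\min\{K/960,\ 1/(32\alpha)\})$ loses at least $1/8$.*

*(b) If $\varepsilon\le1/4$ and $\alpha\ge8\varepsilon/\log K$, then on $\mathcal B_{K,\varepsilon}$ the soft optimal policy and infinitely many iterates lose at least $2\varepsilon$. If also $\eta\alpha\le1$, all iterates do.*

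*Consequently, for $\varepsilon\le1/640$ and every $\alpha$ and $\eta$, on one of these two MDPs the iterates do not become and remain $\varepsilon$-optimal before iteration*

$$\exp\Big(\min\Big\{\frac K{960},\ \frac{\log K}{256\,\varepsilon}\Big\}\Big).$$

The mechanism behind (a) is as follows. Action 1 takes the lead at $x$ before $y$ has been learned. From then on, each of the $K-2$ useless actions passes logit mass to the leader. By the time the optimal action has gained one unit of logit, the leader has gained $\Omega(K)$ units, and the gradient is exponentially small. The entropy term only intervenes once the lead is of order $1/\alpha$.

**Corollary 1.** *Theorem 1 also holds for exact softmax policy gradient ascent on $\sum_x\rho(x)V^\mu_\alpha(x)$, for every $\alpha\ge0$ and every constant step size.*

*Proof.* The policy gradient is (3) with $b=0$ and $w(x)=\sum_{j\ge0}\gamma^j\Pr(x_j=x)$. The proof of Theorem 1 allows $\alpha=0$. About the weights, it uses only that $w(x)=1/2$ and $w(y)\le10^{-5}+\mu(2|x)$ in $\mathcal M_K$, and that $w=1/2$ in the bandit. These facts still hold. ∎

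For small step sizes, sampling noise does not help the algorithm escape.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $K$. Run soft PCL on $\mathcal M_K$ with any $d\ge2$, any batch size $N\ge1$, and $\alpha,\eta\in(0,c/\log K]$. With probability at least $1-2/K$, every iterate computed from at most $\exp(c\min\{K,1/\alpha\})$ transitions loses at least $1/8$.*

## 6. Path Consistency Learning in Sparse MDPs

In this section we allow the step size to depend on the state and the iteration. We call $\beta_t(x)=\eta_t(x)w_t(x)$ the *effective step size*.

**Proposition 1.** *For the Tsallis entropy, suppose that $\beta_t(x)|g_t(x,a)-\bar g_t(x)|<1$ on the support of $\mu_t(\cdot|x)$. Then the expected update leaves the threshold $\tau$ unchanged, and*

$$\mu_{t+1}(a|x)=\mu_t(a|x)\Big(1+\beta_t(x)\big(g_t(x,a)-\bar g_t(x)\big)\Big),\tag{4}$$

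*where we may take $g_t=Q^{\mu_t}_\alpha-\alpha\mu_t+b_t$.*

*Proof.* On the support, $z=\mu+\tau$, which gives the stated form of $g_t$. By (3), the increments of the logits vanish off the support and sum to zero on it. By assumption, the logits on the support stay above $\tau$. Hence the same $\tau$ normalizes the new logits, and the probabilities change exactly as the logits do. ∎

Equation (4) is the discrete replicator dynamics. To first order it is the natural policy gradient update $\mu_{t+1}\propto\mu_te^{\beta g}$. That additive updates of probabilities give replicator dynamics in expectation goes back to Cross (1973) and Börgers and Sarin (1997). With a constant effective step size and no regularization, (4) is the update studied by Asad et al. (2025).

In PCL, the effective step size changes with the policy, so the usual potential argument (Even-Dar et al., 2009; Agarwal et al., 2021) does not telescope. We apply it one state at a time, to a sequence of truncated regrets.

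Suppose that $\beta_-\le\beta_t(x)\le\beta_+\le1/(10H^2)$ and that $\mu_0$ has full support. Given $\varepsilon\in(0,1)$, let $L=\lceil H\log(4H/\varepsilon)\rceil$, or let $L$ be the depth of the MDP if that is smaller. Define

$$\kappa=\frac{\beta_+}{\beta_-},\qquad \Gamma=\sum_{j<L}\Big(\frac{\kappa(1+\gamma)}2\Big)^j,\qquad D=1+\log\frac1{\min_{x,a}\mu_0(a|x)},\qquad T=\Big\lceil\frac{4\Gamma D}{\beta_-\varepsilon}\Big\rceil .$$

For the uniform initial policy, $D=1+\log K$. This is the only place where $K$ enters $T$.

**Theorem 3.** *Run sparse PCL for $n\ge T$ iterations with $\alpha\le\varepsilon/(16H^2)$. Assume that the MDP has depth at most $d$, or that*

$$\gamma^d\,\|V_t-V_\alpha^{\mu_t}\|_\infty\le\frac{\rho_{\min}\,\varepsilon}{64H^2\sqrt n}\qquad\text{for all }t<n.\tag{5}$$

*(a) With expected updates, $\mu_n$ is $\varepsilon$-optimal.*

*(b) With sampled updates, $n=T$ and $N\ge256H^6T^3e^{14\kappa\Gamma D}/(\delta\rho_{\min}^2\varepsilon^2)$, the policy $\mu_T$ is $\varepsilon$-optimal with probability at least $1-\delta$.*

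The proof is in Appendix B. The transitions may be stochastic. An exact critic satisfies (5) for every $d$. Any critic bounded by $2H$ satisfies it once $d\ge H\log\big(256H^3\sqrt n/(\rho_{\min}\varepsilon)\big)$. With such rollouts, no separation of time scales between actor and critic is needed.

**Corollary 2.** *Under the assumptions of Theorem 3(a), with a uniform initial policy:*

*(i) the single step size $\eta=1/(10H^3)$ gives $T\le C\log K$, where $C$ depends only on $\gamma$, $\rho_{\min}$ and $\varepsilon$, and is polynomial in $1/\varepsilon$ for fixed $\gamma$ and $\rho_{\min}$;*

*(ii) the step sizes $\eta_t(x)=1/(10H^2w_t(x))$ give $T\le\lceil80H^3(1+\log K)/\varepsilon\rceil$.*

*Proof.* In (i), take $\beta_-=\eta\rho_{\min}$ and $\beta_+=\eta H$, so that $\Gamma\le L(H/\rho_{\min})^L$. In (ii), $\kappa=1$ and $\Gamma\le2H$. ∎

The constant in (i) is exponential in the horizon. The normalization in (ii) removes this, and it involves only the states. We can now state the separation.

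**Corollary 3.** *Consider MDPs of depth at most two with $\gamma=1/2$ and $\rho_{\min}\ge10^{-5}$. Fix $d\ge2$, start from the uniform policy and use a single constant step size. Let $K$ be large and $\varepsilon$ small, and put $E=\min\{K,\varepsilon^{-1}\log K\}$.*

*(i) Suitably tuned, sparse PCL becomes and remains $\varepsilon$-optimal on every such MDP after $O(\varepsilon^{-1}\log K)$ expected updates. For every temperature and step size, soft PCL needs $e^{\Omega(E)}$ on one of them.*

*(ii) Suitably tuned, sparse PCL finds an $\varepsilon$-optimal policy with probability $0.9$ from $\mathrm{poly}(K,1/\varepsilon)$ transitions. Soft PCL needs $e^{\Omega(E)}$ transitions for every batch size, every $\eta\le c/\log K$, and every temperature at which the soft optimal policy is $\varepsilon$-optimal throughout this class.*

*Proof.* With $\eta=1/80$ and $L\le2$, both $\kappa$ and $\Gamma$ are absolute constants, and $e^D=eK$. So the upper bounds follow from Theorem 3. The lower bound in (i) is Theorem 1. In (ii), Theorem 1(b) forces $\alpha<8\varepsilon/\log K$, and Theorem 2 applies. ∎

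For $\varepsilon=1/K$, both parts separate polynomial from exponential growth in $K$. The degree that our proof gives in (ii) is very large.

## 7. Path Consistency Learning with Other Sparse Entropies

A separable entropy yields sparse policies when its slope at zero is finite (Li et al., 2019). We call $\Omega$ a *smooth sparse entropy* if $\varphi\in C^1[0,1]\cap C^3(0,1)$ and $\varphi''>0$ on $(0,1)$. This includes the Tsallis entropy of every index $q>1$.

Sparsity is dangerous for an on-policy method, because an action outside the support receives no gradient. Proposition 1 avoids the danger since the threshold does not move. The next theorem, proved in Appendix C, shows that no other entropy in this class avoids it.

**Theorem 4.** *Let $\Omega$ be a smooth sparse entropy whose $\varphi$ is not quadratic. For every sufficiently small $\alpha>0$, there are a four-armed bandit and an initial policy of full support with the following property. For every step size $\eta\in(0,1/\alpha]$, PCL with expected updates gives the best action probability zero from some iteration on, and then loses at least $1/2$.*

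A quadratic $\varphi$ gives the entropy of Section 3.2, up to scaling and an additive constant. For that entropy, Theorem 3 applies to every initial policy of full support. Among smooth sparse entropies, this guarantee therefore characterizes the choice of Lee et al. (2018) and Nachum et al. (2018).

## 8. Conclusions

We showed that, in the tabular on-policy setting with long rollouts, sparse PCL has an advantage over soft PCL that no constant temperature or step size removes under expected updates. The two algorithms move their logits by the same rule. Sparsemax turns this rule into multiplicative weights, while softmax can turn it into a trap whose depth grows with the number of actions.

Several questions remain open: **1)** short rollouts with an inaccurate critic, and a separately learned multiplier $\Lambda$; **2)** the effect of replay and of function approximation; and **3)** lower bounds for soft PCL with annealed temperatures, or with sampled updates and large step sizes.

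## Appendix A. Proofs of Section 5

Throughout, $K$ is sufficiently large and $p=10^{-5}$. We write $z_a=z(x,a)$, $\mu_a=\mu(a|x)$ and $\pi=\mu(1|y)$. The symbol $\Delta$ denotes the change in one iteration.

### Proof of Theorem 1(a)

We apply (3) with $b=0$, $w(x)=1/2$ and $w(y)\le p+\mu_2$. By symmetry, the policy at $\bot$ stays uniform, actions $3,\dots,K$ at $x$ share one logit, and so do actions $2,\dots,K$ at $y$. Put

$$u=z_1-z_3,\qquad v=z_2-z_3,\qquad s=z(y,1)-z(y,2),\qquad Z=K-2+e^u+e^v .$$

After subtracting a common constant, the values of $g$ at $x$ are $g_1=\frac14-\alpha u$, $g_2=q-\alpha v$, and $g_a=0$ for $a\ge3$. Here

$$q=\tfrac12\big(\pi-\alpha\,\mathrm{KL}(\mu(\cdot|y)\,\|\,\text{uniform})\big).$$

We always have $|q|\le1/2$. If $s\ge0$, the divergence is at most $\pi\log K$, so $0\le q\le\pi/2\le e^s/(2K)$. The updates are

$$\Delta u=\frac\eta{2Z^2}\Big[e^u\big((K-2+e^v)g_1-e^vg_2\big)+e^ug_1+e^vg_2\Big],$$

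$$\Delta v=\frac\eta{2Z}\big[e^vg_2+(1-e^v)\bar g\big],\qquad \Delta s=\eta\,w(y)\frac K{K-1}\pi(1-\pi)(1-\alpha s).$$

Let $U=\min\{K/240,\ 1/(8\alpha)\}$. By assumption, $U\ge10\log K$.

**Step 1: the leader outruns the optimal action.** We claim that, up to and including the first iterate with $u>U$:

- $u$ is non-decreasing;
- $|v|\le240u/K$;
- $0\le s\le u$ whenever $e^u<K$.

These statements hold initially. Assume that they hold at an iterate with $u\le U$. Then $|v|\le1$, $g_1\in[\frac18,\frac14]$, $|g_2|\le1$, $\mu_2\le3/K$ and $Z\le3\max\{K,e^u\}$. It follows that

$$\Delta u\ge\frac{\eta Ke^u}{32Z^2}.\tag{6}$$

Next, $|\bar g|\le(e^u/4+e)/Z\le3e^u/Z$. We also have $|q|\le2e^u/Z$ and $\alpha|v|\le e^u/Z$. If $e^u\ge K$, these two bounds follow from $e^u/Z\ge1/3$. If $e^u<K$, they follow from $Z\le3K$, $0\le q\le e^u/(2K)$, $|v|\le240e^u/K$ and $720\alpha\le1$. Therefore

$$|\Delta v|\le\frac\eta{2Z}\,(9+6)\,\frac{e^u}Z\le\frac{240}K\,\Delta u .$$

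Finally, if $e^u<K$, then (6) gives

$$0\le\Delta s\le\eta\Big(p+\frac3K\Big)\frac{e^u}K\le\frac{\eta e^u}{288K}\le\Delta u.$$

This proves the claim. In particular, $\mu_2\le3/K$ until $u$ exceeds $U$. If that never happens, we are done.

**Step 2: the dynamics freeze.** Let $(\hat u,\hat v)$ be the first iterate with $u>U$. By Step 1, $|\hat v|\le\hat u/4$. Applying (6) to the first iteration, where $Z=K$, gives $\eta\le32K\hat u$.

As long as $|u-\hat u|\le1$ and $|v-\hat v|\le1$, we have $1-\mu_1\le Ke^{2-3\hat u/4}<1/2$, and the values $g_a$ differ by at most $3\hat u$. Each logit at $x$ then changes by at most $\frac\eta2(1-\mu_1)\cdot3\hat u$. Since $\hat u\ge10\log K$,

$$|\Delta u|,\ |\Delta v|\le96e^2K^2\hat u^2e^{-3\hat u/4}\le e^{-U/4}.$$

Hence $\mu_2<1/2$ for at least $\lfloor e^{U/4}\rfloor$ further iterations. ∎

### Proof of Theorem 1(b)

Let $s$ be the logit of action 1 minus the common logit of the other actions. Then

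$$\Delta s=\frac\eta2\,\frac K{K-1}\,\mu_1(1-\mu_1)(4\varepsilon-\alpha s).$$

The policy loses at least $2\varepsilon$ whenever $s\le\log(K-1)$. The soft optimum is $s^*=4\varepsilon/\alpha\le\frac12\log K<\log(K-1)$.

If $s>\log(K-1)$ held from some iteration on, then $s$ would decrease to a limit at which $\Delta s\ne0$, which is impossible. If $\eta\alpha\le1$, each update is a convex combination of $s$ and $s^*$, so $s$ stays in $[0,s^*]$.

The last statement of the theorem follows by applying (a) when $\alpha<8\varepsilon/\log K$, and (b) otherwise. ∎

### Proof of Theorem 2

Let $\sigma=10^{-5}$ and $c=\sigma/980$.

**Step 1: truncation.** Replace each term $-\alpha\log\mu(a_j|x_j)$ in $J$ by its minimum with $\sigma$. A sampled action is affected with conditional probability at most $Ke^{-\sigma/\alpha}$. Since $K\le e^{c/\alpha}$, the original and truncated processes agree on the first $e^{c/\alpha}$ transitions with probability at least $1-1/K$. It suffices to study the truncated process for $e^{cK}$ iterations.

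In this process $|J|\le7$. The conditional mean of $\Delta z_a$ is $\frac\eta2\mu_a(g_a-\bar g)$, where, after subtracting a common constant,

$$g_1\in\tfrac14+[0,2\sigma],\qquad g_2\in\tfrac\pi2+[0,2\sigma],\qquad g_a\in[0,2\sigma]\quad(a\ge3).$$

The conditional mean of $\Delta z(y,1)$ is at most $2\eta(p+\mu_2)\pi$.

**Step 2: concentration.** Let $Y$ be one of the logits $z_1,\dots,z_K,z(y,1)$, and let $\nu$ be the probability of the corresponding action. A path visits each of $x$ and $y$ at most once. Hence, for any batch size, $|\Delta Y|\le7\eta$ and $\mathbb E_t(\Delta Y)^2\le49\eta^2\nu(1-\nu)$, where $\mathbb E_t$ conditions on the past.

Put $\theta=20\log K$, so that $49\theta\eta\le\sigma$. Since $e^h\le1+h+h^2$ for $|h|\le1$, both processes

$$\exp\Big(\pm\theta\sum_{i<t}(\Delta Y_i-\mathbb E_i\Delta Y_i)-\theta^2\sum_{i<t}\mathbb E_i(\Delta Y_i)^2\Big)$$

are supermartingales. By Ville's inequality and a union bound, with probability at least $1-2(K+1)K^{-4}\ge1-1/K$, all these logits satisfy, for all $t$,

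$$\Big|Y_t-\sum_{i<t}\mathbb E_i\Delta Y_i\Big|\le\frac15+\sigma\eta\sum_{i<t}\nu_i(1-\nu_i).\tag{7}$$

We work on this event. The logits at each state sum to zero, so the normalizer $Z=\sum_ae^{z_a}$ is at least $K$, and the same holds at $y$.

Let $t^*$ be the first time at which $z_a>1$ for some $a\ne1$. Before $t^*$, we have $\mu_a\le e/Z\le e/K$ for all $a\ne1$. Suppose, for a contradiction, that $t^*\le e^{cK}$. Since $\bar g\ge0$, inequality (7) gives, for each $a\neq1$,

$$z_{a,t^*}\le\frac15+3\sum_{t<t^*}\frac\eta{Z_t}(\pi_t+2\sigma).\tag{8}$$

**Step 3: the leader's drift controls the sum in (8).** Let $m_t=\mathbb E_t\Delta z_1$, $X_t=\sum_{i<t}m_i$ and $W=Z-e^{z_1}$. At a time $t<t^*$ with $z_1\le K/2$, Jensen's inequality gives $K/2\le W\le eK$. The bounds on $g$ then give

$$\tfrac1{10}\,\eta\mu_1(1-\mu_1)\le m_t\le\eta\mu_1(1-\mu_1).\tag{9}$$

As long as (9) has held at all earlier times, (7) implies

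$$\tfrac12X_t-\tfrac15\le z_{1,t}\le\tfrac32X_t+\tfrac15 .\tag{10}$$

Consequently $m_t\le\min\{1,4Ke^{-X_t/2}\}$. The iterations with $X_t\ge\sigma K$ therefore add at most one to $X$ in total. So $X_t\le\sigma K+2$, and (10) gives $z_1\le K/2$ again. By induction, (9) and (10) hold for all $t<t^*$, and $X_{t^*}\le\sigma K+2$.

The identity $1/Z=\mu_1(1-\mu_1)(e^{-z_1}+1/W)$ now yields $\eta/Z_t\le20m_t(e^{-X_t/2}+1/K)$. Since $m_t\le1$, comparison with an integral gives, for every $B\ge0$,

$$\sum_{t<t^*:\ X_t\ge B}\frac\eta{Z_t}\le80e^{-B/2}+40\sigma.\tag{11}$$

**Step 4: state $y$ is learned too late.** While $X_t<20$, inequality (10) gives $z_1\in[-\frac15,31]$. Thus $\mu_1\in[\frac1{4K},\frac12]$ and $m_t\ge\eta/(80K)$. Every such time therefore satisfies $t\le1600K/\eta$.

If $z(y,1)\le1$ at all earlier times, then $\pi\le e/K$ at those times, and (7) gives

$$z_t(y,1)\le\tfrac15+1600e\,(2p+2e/K+\sigma)<1.$$

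By induction, $\pi_t\le e/K$ whenever $t<t^*$ and $X_t<20$. Using (11) with $B=0$ and $B=20$, the right side of (8) is at most

$$\tfrac15+3\big[81(e/K+2\sigma)+80e^{-10}+40\sigma\big]<1.$$

This contradicts the definition of $t^*$. Hence $\mu_2\le e/K$ for all $t\le e^{cK}$. ∎

## Appendix B. Proof of Theorem 3

Put $\iota=\varepsilon/(8H)$ and $F_t=V^*-V^{\mu_t}\in[0,H]$. Fix an optimal deterministic policy $a^*(\cdot)$, with transition matrix $P_*$. The assumptions and Lemma 1 give $\alpha\le\iota/(2H)$ and $\|b_t\|_\infty\le\iota/(8\sqrt n)$.

Since $-\Omega\in[0,\frac12]$, both $V_\alpha^\mu-V^\mu$ and $Q_\alpha^\mu-Q^\mu$ lie in $[0,\alpha H/2]$. For $g_t=Q^{\mu_t}_\alpha-\alpha\mu_t+b_t$, the values of $g_t-Q^{\mu_t}$ therefore differ by at most $\frac32\alpha H+2\|b_t\|_\infty\le\iota$. Hence $|g_t-\bar g_t|\le2H$, Proposition 1 applies, and

$$g_t(x,a^*(x))-\bar g_t(x)\ge F_t(x)-\gamma(P_*F_t)(x)-\iota.\tag{12}$$

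Let $\mu_t^+$ be the right side of (4), and let $\zeta_t=\mu_{t+1}-\mu_t^+$. In part (a), $\zeta_t=0$. In part (b), we work on the event

$$\|\zeta_t(\cdot|x)\|_2\le\bar\zeta:=\frac{\varepsilon\,e^{-7\kappa\Gamma D}}{16H^3T}\qquad\text{for all }x\text{ and all }t<T.\tag{13}$$

We bound its probability in Step 4. Since $e^D\ge K$, in both parts $\|\zeta_t(\cdot|x)\|_1\le\iota/(2nH^2)$.

**Step 1: the values are almost monotone.** Fix $t$ and $x$, and let $f(p)=\langle p,Q^{\mu_t}_\alpha(x,\cdot)\rangle-\alpha\Omega(p)$. We take variances and covariances under $\mu_t(\cdot|x)$. From (4), $\|\mu_t^+-\mu_t\|_2^2\le\beta^2\operatorname{Var}(g)$. Since $\alpha\beta\le1$,

$$\begin{aligned}f(\mu^+_t)-f(\mu_t)&=\beta\operatorname{Var}(g)-\beta\operatorname{Cov}(g,b)-\tfrac\alpha2\|\mu_t^+-\mu_t\|_2^2\\&\ge\beta\Big(\tfrac12\operatorname{Var}(g)-\|b\|_\infty\sqrt{\operatorname{Var}(g)}\Big)\ \ge\ -\tfrac\beta2\|b\|_\infty^2.\end{aligned}$$

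The partial derivatives of $f$ on the simplex differ by at most $2H$, and $\zeta_t(\cdot|x)$ sums to zero. So replacing $\mu_t^+$ by $\mu_{t+1}$ costs at most $H\|\zeta_t(\cdot|x)\|_1$. Iterating the regularized Bellman operator of $\mu_{t+1}$ gives

$$V_\alpha^{\mu_{t+1}}\ge V_\alpha^{\mu_t}-H\Big(\frac{\beta_+\iota^2}{128n}+\frac\iota{2nH}\Big)\ge V_\alpha^{\mu_t}-\frac{3\iota}{4n}.$$

Passing to unregularized values costs at most $\alpha H/2\le\iota/4$. Thus

$$F_i\ge F_t-\iota\qquad\text{for all }i\le t\le n.\tag{14}$$

**Step 2: truncated regrets.** Let $\omega=1/(5H)$, so that $\beta|g-\bar g|\le\omega$. By the mean value theorem and (12), there are numbers $c_i(x)\in[\beta_-/(1+\omega),\ \beta_+/(1-\omega)]$ for which

$$\log\frac{\mu_{i+1}(a^*(x)|x)}{\mu_i(a^*(x)|x)}\ge c_i(x)\big(F_i-\gamma P_*F_i-\iota\big)(x)-\frac1n,\tag{15}$$

provided that $|\zeta_i(a^*(x)|x)|\le\mu_i^+(a^*(x)|x)/(2n)$. In part (a) this proviso is automatic.

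Assume that (15) holds for all $x$ and all $i<t$, where $t\le n$. Define

$$R_\theta(x)=\sum_{i<t}\big(F_i(x)-\theta\big)^+,\qquad \theta'=\frac{\theta-2\iota}\gamma.$$

Suppose that $R_\theta(x)>0$, and let $i_0$ be the last $i<t$ with $F_i(x)>\theta$. For $i\le i_0$, inequality (14) gives $F_i(x)\ge(F_i(x)-\theta)^++\theta-\iota$. Also $\gamma P_*F_i\le\gamma P_*(F_i-\theta')^++\theta-2\iota$. Therefore

$$\big(F_i-\gamma P_*F_i-\iota\big)(x)\ge\big(F_i(x)-\theta\big)^+-\gamma\big(P_*(F_i-\theta')^+\big)(x).$$

Sum (15) over $i\le i_0$. The left side telescopes to at most $D-1$, so

$$\frac{\beta_-}{1+\omega}R_\theta(x)\le D+\frac{\gamma\beta_+}{1-\omega}(P_*R_{\theta'})(x).$$

This is trivially true when $R_\theta(x)=0$. Since $\gamma(1+\omega)/(1-\omega)\le(1+\gamma)/2$, we obtain

$$R_\theta\le\frac{6D}{5\beta_-}+\frac{\kappa(1+\gamma)}2\,P_*R_{\theta'}.$$

Iterate this $L$ times, starting from $\theta_0=\varepsilon/2$. The thresholds are $\theta_j=\frac\varepsilon4(1+\gamma^{-j})$. The remainder $P_*^LR_{\theta_L}$ vanishes, either because $\theta_L\ge H$, or because $P_*^L$ is concentrated on $\bot$, where $F_i=0$. Hence

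$$R_{\varepsilon/2}(x)\le\frac{6\Gamma D}{5\beta_-}\qquad\text{for all }x.\tag{16}$$

**Step 3: the last iterate.** Suppose that (15) holds for all $i<n$, and that $F_n(x)>\varepsilon$ for some $x$. By (14), each of the $n$ terms of $R_{\varepsilon/2}(x)$ is at least $3\varepsilon/8$. Then (16) gives $n\le3.2\,\Gamma D/(\beta_-\varepsilon)<T$, a contradiction. This proves (a).

**Step 4: sampled updates.** Let $n=T$. We verify (15) on the event (13) by induction. Suppose that it holds for all $i<t$, where $t<T$. Summing it, and using $F_i\ge0$, (16) and $T\le5\Gamma D/(\beta_-\varepsilon)$, we get

$$\log\mu_t(a^*(x)|x)\ge-D-\frac54\beta_+\Big(\frac{6\Gamma D}{5\beta_-}+\Big(\frac\varepsilon2+\iota\Big)T\Big)\ge-7\kappa\Gamma D.$$

Since $\mu_t^+\ge\frac45\mu_t$, the event (13) implies the proviso of (15) at $i=t$. So Step 3 applies on this event.

It remains to bound the probability of (13). A sampled action lies in the support, where $A_z(a)=\mu_z(a)-\frac12-\frac12\|\mu_z\|_2^2\in[-1,0]$. Thus $|J|\le6H$ and $\|G\|_2^2\le72H^4$. Moreover, $\eta_t(x)\le1/(10H^2\rho_{\min})$, and Euclidean projection is non-expansive. Conditionally on the past, $\mathbb E\|\zeta_t\|_2^2\le1/(N\rho_{\min}^2)$. By Markov's inequality and a union bound, (13) fails with probability at most $T/(N\rho_{\min}^2\bar\zeta^2)\le\delta$. ∎

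## Appendix C. Proof of Theorem 4

Let $\psi=\varphi'-\varphi'(0)$. By the KKT conditions, $\mu_z$ is characterized by $\psi(\mu_z(a))=(z_a-\tau)^+$ for a threshold $\tau$.

**Step 1: the threshold is not constant.** Consider three actions with logits $y$ in the plane $\Pi=\{y:y_1+y_2+y_3=0\}$. A policy $p$ of full support corresponds to

$$y_i=\psi(p_i)+\tau,\qquad\tau=-\tfrac13\sum_i\psi(p_i).$$

Since $\psi'>0$, the map $p\mapsto y$ is a $C^2$ diffeomorphism onto a connected open set $\mathcal Y\subset\Pi$. So $\tau(y)$ is $C^2$ on $\mathcal Y$.

Suppose that $\tau$ were constant. By continuity, $\sum_i\psi(p_i)$ would be constant on the closed simplex. Comparing $(a,b,1-a-b)$ with $(a+b,0,1-a-b)$ would give $\psi(a)+\psi(b)=\psi(a+b)$. Then $\psi$ would be linear and $\varphi$ quadratic, contrary to assumption. Hence there is $y_0\in\mathcal Y$ with $v=\nabla\tau(y_0)\ne0$.

Put $\tau_0=\tau(y_0)$. For all sufficiently large $M$, Taylor's theorem gives, on a fixed neighborhood of $y_0$ in $\mathcal Y$,

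$$\tau(y)\ge\tau_0+\langle v,y-y_0\rangle-M\|y-y_0\|^2=\tau_0+M\big(R^2-\|y-y^*\|^2\big),$$

where $y^*=y_0+v/(2M)$ and $R=\|v\|/(2M)$. Take $M$ so large that this neighborhood contains the closed ball $B$ of radius $R$ about $y^*$. With $k=MR$,

$$\tau(y)\ge\tau_0+k\big(R-\|y-y^*\|\big)\qquad\text{for }y\in B.\tag{17}$$

**Step 2: the bandit.** Let $r_i=\frac14+\alpha y_i^*$ for $i\le3$, and let $r_4=1$. For small $\alpha$, the first three rewards lie in $[0,\frac12]$. Subtract the mean of the first three logits from all four, and write the result as $(y,h)\in\Pi\times\mathbb R$.

By the KKT conditions, $\mu_4=0$ if and only if $h\le\tau(y)$. Otherwise the fourth action raises the threshold. So, for $y\in B$,

$$\psi(\mu_4)\le\big(h-\tau(y)\big)^+,\qquad \mu_i\ge p_i(y)-\mu_4\quad(i\le3).\tag{18}$$

Let $\beta\le\eta$ be the effective step size, and let $f=y-y^*$. By (3), the update is $\Delta z_a=\beta\sum_b\mu_a\mu_b(g_a-g_b)$ with $g=r-\alpha z$. For $y\in B$ and $|h-\tau_0|\le kR$, this has the form

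$$f\leftarrow(I-\alpha\beta\mathcal L)f+O(\beta\mu_4),\qquad h\leftarrow h+O(\beta\mu_4),\tag{19}$$

with constants independent of $\beta$. Here $\mathcal L$ is the Laplacian on $\{1,2,3\}$ with edge weights $\mu_i\mu_j$, and $0\preceq\mathcal L\preceq I$. By (18) and the compactness of $B$, there is $\lambda_0>0$ such that $\mathcal L\succeq\lambda_0I$ on $\Pi$ whenever $\mu_4$ is small enough.

**Step 3: the best action is lost.** Start from $y=y_0$ and $h=\tau_0+\delta$, with $0<\delta<kR/4$. For small $\delta$, this policy has full support. We claim that, up to and including the first iterate with $\|f\|<R/2$,

$$\|f\|\le R,\qquad|h-\tau_0-\delta|\le\tfrac k2\big(R-\|f\|\big).\tag{20}$$

This holds initially. Whenever it holds, (17) and (18) give $\mu_4\le\psi^{-1}(\delta)$. Choose $\delta$ small enough, depending on $\alpha$ but not on $\beta$. Since $\alpha\beta\le1$, update (19) then has two effects when $\|f\|\ge R/2$. It decreases $\|f\|$ by at least $\alpha\beta\lambda_0R/4$, and it changes $h$ by at most $k/2$ times that amount. This preserves (20), and it shows that $\|f\|<R/2$ after finitely many iterations.

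At that iterate, (20) and $\delta<kR/4$ give $h<\tau_0+k(R-\|f\|)$. By (17), $\mu_4=0$. From then on, (19) leaves $h$ unchanged and does not increase $\|f\|$, so the same inequality persists. Hence $\mu_4=0$ forever, and the policy loses at least $1/2$. ∎
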